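# Packing Steiner trees in series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether linear descriptions of the dominant of the Steiner tree polytope also determine how many Steiner trees can be packed in a graph with integer edge capacities. Let ν and ν\* be the integer and fractional packing numbers. We prove that ν ≥ ⌊ν\*⌋ − 1 in every series–parallel graph, and that this bound is attained for each value ⌊ν\*⌋ ≥ 2. For these graphs we also decide whether k trees can be packed, with a linear number of arithmetic operations regardless of k. We show that ν = ⌊ν\*⌋ for a subclass that contains the outerplanar graphs. For the 2-edge connected series–parallel graphs with the property P of Didi Biha, Kerivin and Mahjoub, we obtain an exact analogue of the theorem of Tutte and Nash-Williams. On graphs of treewidth three, ν\* − ν is unbounded.

*Keywords:* Steiner tree; Packing; Integer decomposition property; Odd hole inequality; Series–parallel graph

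## 1. Introduction

Let $G=(V,E)$ be a graph, $S\subseteq V$ a set of at least two *terminals*, and $c\in\mathbb Z_+^E$ a capacity vector. A *Steiner tree* is a tree of $G$ containing $S$. A *packing* is a family of edge sets, with repetitions allowed, in which each edge $e$ occurs at most $c(e)$ times. We write $\nu(c)$ for the largest size of a packing of Steiner trees. Its fractional counterpart is
$$\nu^*(c)=\max\Big\{\sum_T y_T \;\Big|\; \sum_T y_Tx^T\le c,\ y\ge0\Big\},$$
where $T$ ranges over the Steiner trees and $x^T$ is the incidence vector of $T$.

Let $\mathrm{DSTP}(G,S)=\mathrm{conv}\{x^T\}+\mathbb R_+^E$ be the dominant of the Steiner tree polytope. Then $\nu^*(c)\ge k$ if and only if $c/k\in\mathrm{DSTP}(G,S)$. Each linear description of this polyhedron is therefore a min–max formula for $\nu^*$. The equality $\nu(c)=\lfloor\nu^*(c)\rfloor$ holds for all $c$ exactly when the polyhedron has the *integer decomposition property*: for each positive integer $k$, every integer point of $k\cdot\mathrm{DSTP}(G,S)$ is a sum of $k$ integer points of $\mathrm{DSTP}(G,S)$ (see Baum and Trotter [2]). For $S=V$ this property follows from the theorem of Tutte [16] and Nash-Williams [15].

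Didi Biha, Kerivin and Mahjoub [6] prove that the nonnegativity and Steiner partition inequalities describe $\mathrm{DSTP}(G,S)$ when $G$ is 2-edge connected and series–parallel and the terminals satisfy a condition called property P. Their result is thus a fractional Tutte–Nash-Williams theorem for Steiner trees. Does it hold in integers? And how much can be lost by integrality when the terminals are placed arbitrarily?

We answer both questions. Our main result is that, for every series–parallel graph, every terminal set and every $c$,
$$\lfloor\nu^*(c)\rfloor-1\le\nu(c)\le\lfloor\nu^*(c)\rfloor. \tag{1.1}$$
We give a polynomial algorithm that finds an optimal packing in these graphs, with the capacities written in binary. The upper value in (1.1) is always taken under property P, and also in outerplanar graphs. The lower value is taken in a graph made of two odd holes of Chopra and Rao [4]. Hence the integer decomposition property fails for series–parallel graphs, but never by more than one tree.

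In general graphs the packing problem is hard. It is APX-hard with four terminals [3], and finding two edge-disjoint Steiner trees in a planar graph is NP-hard [1]. Hastrich and Simonov [9] give fixed-parameter algorithms in terms of tree-cut width and fracture number, both of which are unbounded on series–parallel graphs. Most known lower bounds on $\nu$ are multiplicative. Kriesell [12] conjectured that $\nu\ge k$ whenever all cuts separating $S$ have capacity at least $2k$. Lau [13] proved this with a larger constant, and DeVos et al. [5] with $5k+4$ in place of $2k$. Jain et al. [10] reduce the computation of $\nu^*$ to the minimum weight Steiner tree problem.

For series–parallel graphs, the extended formulations of Goemans [8] and Margot et al. [14] determine $\nu^*$. The closest integral result that we know is due to Yin et al. [19]. They show that in a *directed* network whose underlying graph has no $K_4$ minor, the cut condition suffices for packing trees from a source to a set of receivers. In an undirected graph an orientation must also be chosen, and this is where integrality can be lost.

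We use the same kinds of partial solutions as the classical dynamic programs for one Steiner tree (see Wald and Colbourn [18]). Tabulating how many trees of each kind can be packed would give only a pseudo-polynomial algorithm. We show that the whole table is described by four inequalities, whose right-hand sides obey an explicit recursion with a single kind of rounding. Giving up one tree pays for all these roundings together.

Section 2 introduces the four inequalities, and Section 3 gives the recursion and the algorithm. In Section 4 we prove (1.1) and show that it is sharp. Section 5 treats the integer decomposition property, and Section 6 treats treewidth three. We first fix some conventions.

Graphs are connected and loopless, and may have parallel edges. Nodes outside $S$ are *Steiner nodes*. We call a graph *series–parallel* if it has no $K_4$ minor. This class contains the graphs so named in [6] and the 2-trees. Packing Steiner trees is the same as packing edge sets that connect $S$. Since the linear program defining $\nu^*$ has a rational optimum, for a positive integer $k$ we have
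$$\nu^*(c)\ge k\iff \nu(Nc)\ge Nk\ \text{ for some positive integer }N. \tag{1.2}$$

**Remark 1.1.** For a block $K$ of $G$, let $S_K$ consist of the nodes of $K$ whose component in $G-E(K)$ contains a terminal. An edge set connects $S$ if and only if its restriction to each block $K$ connects $S_K$. Hence $\nu$ and $\nu^*$ are the minima of the corresponding numbers for the pairs $(K,S_K)$ with $|S_K|\ge2$.

## 2. Pieces and profiles

Consider graphs with an ordered pair of distinct *poles*. A *series composition* joins a graph with poles $(a,v)$ and one with poles $(v,b)$ at $v$, and has poles $(a,b)$. A *parallel composition* joins two graphs with poles $(a,b)$ at both poles. A *decomposition* of $G$ is a construction of $G$ from single edges by these operations. The graphs occurring in it are its *pieces*. A piece meets the rest of $G$ only in its poles.

A decomposition is *rooted* if the first pole of $G$ is a terminal. Each block of a series–parallel graph has a decomposition whose poles are the ends of any prescribed edge, and it can be found in linear time [7,17]. By Remark 1.1, we may thus assume that $G$ comes with a rooted decomposition.

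A piece is *loaded* if it contains a terminal, possibly as a pole, and *plain* otherwise. Two plain edges composed in parallel can be replaced by one edge with the sum of their capacities. Two plain edges composed in series can be replaced by one edge with the smaller capacity. These replacements preserve $\nu(Nc)$ for all $N$, so we assume that **every plain piece is a single edge**.

Let $H$ be a piece with poles $(a,b)$. Every node is regarded as joined to itself. An edge set $F$ of $H$ is

- a *cover* if it joins each terminal of $H$ to at least one pole;
- an *$a$-cover* if it joins each terminal of $H$ to $a$, and a *$b$-cover* if it joins each of them to $b$;
- a *link* if it is a cover and joins $a$ to $b$.

A link is both an $a$-cover and a $b$-cover. As the decomposition is rooted, a Steiner tree restricts to a cover of every piece.

Fix a positive integer $k$. A *request* is a triple $(z,\alpha,\beta)\in\mathbb Z_+^3$ with $z+\alpha+\beta\le k$. It is *feasible* for $H$ if some packing of $k$ covers of $H$ contains three disjoint subfamilies, consisting of $z$ links, $\alpha$ $a$-covers and $\beta$ $b$-covers respectively. We call the members of these subfamilies *designated*.

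For a real matrix $p=(p_{ij})_{i,j\in\{0,1\}}$, let $R(p)$ be the set of requests satisfying
$$z+i\alpha+j\beta\le p_{ij}\qquad(i,j\in\{0,1\}). \tag{2.1}$$
We say that $p$ is *$k$-reduced* if
$$0\le p_{00}\le\min\{p_{10},p_{01}\},\qquad \max\{p_{10},p_{01}\}\le p_{11}\le\min\{k,\ p_{10}+p_{01}\}.$$
Matrices are compared entrywise. For $r\ge0$, define $\bar r$ by
$$\begin{aligned}
\bar r_{11}&=\min\{k,\ r_{11},\ r_{10}+r_{01}\}, & \bar r_{10}&=\min\{r_{10},\bar r_{11}\},\\
\bar r_{01}&=\min\{r_{01},\bar r_{11}\}, & \bar r_{00}&=\min\{r_{00},\bar r_{10},\bar r_{01}\}.
\end{aligned}\tag{2.2}$$

**Lemma 2.1.** (a) *If $r\ge0$, then $\bar r$ is the largest $k$-reduced matrix below $r$, and $R(\bar r)=R(r)$.*

(b) *If $p$ is integer and $k$-reduced, then each inequality (2.1) is tight for some request of $R(p)$.*

**Proof.** (a) By inspection $\bar r$ is $k$-reduced and $\bar r\le r$. Every $k$-reduced matrix below $r$ satisfies the four bounds in (2.2), taken in order. So do the numbers $z+i\alpha+j\beta$ for any request in $R(r)$.

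(b) Use $(p_{00},0,0)$, $(0,p_{10},0)$, $(0,0,p_{01})$ and $(0,p_{10},p_{11}-p_{10})$. □

An integer $k$-reduced matrix $p$ is the *profile* of a loaded piece $H$, with respect to $(c,k)$, if the feasible requests for $H$ are exactly those in $R(p)$. By Lemma 2.1(b) there is at most one profile. Exchanging the poles transposes it.

**Lemma 2.2.** *Let $H$ be a loaded edge $(a,b)$ of capacity $\lambda$. Put $i=|S\cap\{b\}|$ and $j=|S\cap\{a\}|$. The set of feasible requests is $R(r)$, where $r_{ij}=\lambda$ and the other three entries of $r$ equal $k$.*

**Proof.** The empty set is a cover. A link needs the edge. An $a$-cover needs it exactly when $b\in S$, and a $b$-cover exactly when $a\in S$. □

## 3. Composition of profiles

In this section $H$ is a loaded piece with poles $(a,b)$, composed of $H_1$ and $H_2$. For an edge set $F$ of $H$, we denote its two restrictions by $F_1$ and $F_2$. If $F$ is a cover, so are $F_1$ and $F_2$.

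**Lemma 3.1.** *Let $H$ be the series composition of a loaded piece $H_1$ with poles $(a,v)$ and profile $p$, and a plain edge $e=(v,b)$ of capacity $\lambda$. The set of feasible requests for $H$ is $R(r)$, where*
$$r_{1j}=p_{1j},\qquad r_{0j}=\min\{p_{0j},\ p_{1j}+\lambda-k\}. \tag{3.1}$$

**Proof.** Put $\alpha'=\max\{\alpha,k-\lambda\}$. As $p_{11}\le k$, we have $(z,\alpha,\beta)\in R(r)$ if and only if $(z,\alpha',\beta)\in R(p)$.

Suppose a packing realizes $(z,\alpha,\beta)$ in $H$. At least $k-\lambda$ of its members omit $e$. These are $a$-covers, and they are neither links nor $b$-covers. So at least $\alpha'$ members other than the designated links and $b$-covers are $a$-covers. Restricting to $H_1$ realizes $(z,\alpha',\beta)$.

Conversely, take a packing that realizes $(z,\alpha',\beta)$ in $H_1$. Add $e$ to the $k-\alpha'\le\lambda$ members other than the designated $a$-covers. This realizes $(z,\alpha,\beta)$ in $H$. □

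**Lemma 3.2.** *Let $H$ be the series composition of loaded pieces $H_1$ and $H_2$, with poles $(a,v)$ and $(v,b)$ and profiles $p$ and $q$. The set of feasible requests for $H$ is $R(r)$, where*
$$r_{ij}=\min\{p_{0j}+q_{i1},\ p_{1j}+q_{i0}\}-k. \tag{3.2}$$

**Proof.** In each row of the following table, the stated kinds of $F_1$ and $F_2$ give the stated kind of $F$.

| Number | $F$ | $F_1$ | $F_2$ |
|---|---|---|---|
| $z$ | link | link | link |
| $\alpha$ | $a$-cover | link | $v$-cover |
| $\beta$ | $b$-cover | $v$-cover | link |
| $w_1$ | cover | link | cover |
| $w_2$ | cover | cover | link |
| $\mu$ | cover | $a$-cover | $b$-cover |

Conversely, every link fits the first row. An $a$-cover joins a terminal of $H_2$ to $a$, so it fits the second row. Likewise a $b$-cover fits the third. A cover fits one of the last three rows, according as it joins $v$ to $a$, to $b$, or to neither.

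Put $w=k-z-\alpha-\beta$. It follows that $(z,\alpha,\beta)$ is feasible if and only if $w$ is a sum of nonnegative integers $w_1,w_2,\mu$ with
$$(z+\alpha+w_1,\ \mu,\ \beta)\in R(p),\qquad (z+\beta+w_2,\ \alpha,\ \mu)\in R(q).$$
For $s\in\{0,1\}$ let
$$f_s=\min_j\,(p_{sj}-j\beta)-z-\alpha,\qquad g_s=\min_i\,(q_{is}-i\alpha)-z-\beta .$$
The conditions become
$$w_1\le f_0,\qquad w_1+\mu\le f_1,\qquad w_2\le g_0,\qquad w_2+\mu\le g_1. \tag{3.3}$$
They imply
$$w\le\min\{f_0+g_1,\ f_1+g_0\}. \tag{3.4}$$

Now assume (3.4). Since $p$ and $q$ are $k$-reduced, $f_0\le f_1\le w$ and $g_0\le g_1\le w$. Hence (3.4) forces $f_0,g_0\ge0$. The values $w_1=f_0$, $w_2=g_0$ and $\mu=\min\{f_1-f_0,g_1-g_0\}$ satisfy (3.3) and have sum at least $w$. They can be decreased until their sum is $w$.

Thus feasibility is equivalent to (3.4), which expands to $(z,\alpha,\beta)\in R(r)$. □

Rounding occurs only in the next lemma.

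**Lemma 3.3.** *Let $H$ be the parallel composition of a loaded piece $H_1$ with profile $p$ and a piece $H_2$. In each of the following cases the set of feasible requests for $H$ is $R(r)$.*

(a) *$H_2$ is a plain edge of capacity $\lambda$, and*
$$r_{ij}=p_{ij}+\lambda. \tag{3.5}$$

(b) *$H_2$ is loaded with profile $q$, and*
$$\begin{aligned}
r_{00}&=p_{00}+q_{00},\\
r_{10}&=\min\{p_{10}+q_{00},\ p_{00}+q_{10}\},\\
r_{01}&=\min\{p_{01}+q_{00},\ p_{00}+q_{01}\},\\
r_{11}&=\min\Big\{p_{11}+q_{00},\ p_{00}+q_{11},\ p_{10}+q_{01},\ p_{01}+q_{10},\\
&\qquad\quad\ \Big\lfloor\frac{p_{10}+p_{01}+q_{00}+q_{11}}2\Big\rfloor,\ \Big\lfloor\frac{q_{10}+q_{01}+p_{00}+p_{11}}2\Big\rfloor\Big\}.
\end{aligned}\tag{3.6}$$

**Proof.** In case (a), put $q_{00}=\lambda$ and let the other entries of $q$ be $+\infty$. Then $R(q)$ is the set of feasible requests for $H_2$, and (3.6) becomes (3.5). So we treat both cases together.

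Let $\sigma=z+\alpha+\beta$. We claim that the request $(z,\alpha,\beta)$ is feasible if and only if there are nonnegative integers $z_1$, $z_2$, $\alpha_0\le\alpha$ and $\beta_0\le\beta$ with
$$\begin{gathered}
z_1+i\alpha_0+j\beta_0\le p_{ij},\qquad z_2+i\alpha_0+j\beta_0\le q_{ij}\qquad(i,j\in\{0,1\}),\\
z_1+z_2+\alpha_0+\beta_0\ge\sigma .
\end{gathered}\tag{3.7}$$
Given a packing, let $\alpha_0$ and $\beta_0$ count the designated $a$-covers and $b$-covers that are not links. These restrict to $a$-covers and $b$-covers, respectively, on both sides. Each other designated member is a link of $H_1$ or of $H_2$. Assigning it to one such side gives $z_1$ and $z_2$.

Conversely, given (3.7), decrease $z_1,z_2$ until the last inequality is an equation. Take packings realizing $(z_1,\alpha_0,\beta_0)$ and $(z_2,\alpha_0,\beta_0)$ on the two sides. Pair the designated $a$-covers with each other, and likewise the $b$-covers. Pair each designated link with an undesignated cover of the other side, which is possible since $\sigma\le k$. Pair the remaining members arbitrarily. The unions realize $(z,\alpha,\beta)$, because surplus links serve as $a$-covers and $b$-covers. This proves the claim.

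Suppose (3.7) has a solution. Then $z+i\alpha+j\beta\le z_1+z_2+i\alpha_0+j\beta_0$, which gives all the bounds of (3.6) that involve no rounding. Moreover,
$$2\sigma\le(z_1+\alpha_0)+(z_1+\beta_0)+z_2+(z_2+\alpha_0+\beta_0)\le p_{10}+p_{01}+q_{00}+q_{11}.$$
This gives the first rounded bound, and the second is symmetric.

Suppose now that $(z,\alpha,\beta)\in R(r)$. Put
$$s=\min\{p_{10}-p_{00},\,q_{10}-q_{00}\},\qquad t=\min\{p_{01}-p_{00},\,q_{01}-q_{00}\},\qquad h=\sigma-r_{00}-s-t.$$
Note that $r_{10}=r_{00}+s$ and $r_{01}=r_{00}+t$.

*Case 1: $h\le0$.* The number $d=\max\{0,\sigma-r_{00}\}$ is at most each of $\alpha+\beta$, $s+\beta$, $\alpha+t$ and $s+t$. So $d=\alpha_0+\beta_0$ for some nonnegative integers $\alpha_0\le\min\{\alpha,s\}$ and $\beta_0\le\min\{\beta,t\}$. The first two terms of $r_{11}$ give $d\le p_{11}-p_{00}$ and $d\le q_{11}-q_{00}$. Hence (3.7) holds with $z_1=p_{00}$ and $z_2=q_{00}$.

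*Case 2: $h>0$.* If one of the minima $s,t$ were attained by $p$ and the other by $q$, then $r_{00}+s+t$ would equal $p_{10}+q_{01}$ or $p_{01}+q_{10}$. This would give $h\le0$. So we may assume that $s=p_{10}-p_{00}$ and $t=p_{01}-p_{00}$, by symmetry in case (b) and automatically in case (a). Take
$$\alpha_0=s+h,\qquad \beta_0=t+h,\qquad z_1=p_{00}-h,\qquad z_2=q_{00}.$$
These four numbers have sum $\sigma$. We have $\alpha_0=\sigma-r_{01}\le\alpha$ and $\beta_0=\sigma-r_{10}\le\beta$. On the first side,
$$z_1+\alpha_0=p_{10},\qquad z_1+\beta_0=p_{01},\qquad z_1+\alpha_0+\beta_0=\sigma-q_{00}\le p_{11}.$$
In particular $z_1\ge p_{10}+p_{01}-p_{11}\ge0$. On the second side,
$$z_2+\alpha_0=\sigma-p_{01}\le q_{10},\qquad z_2+\beta_0=\sigma-p_{10}\le q_{01},$$
$$z_2+\alpha_0+\beta_0=2\sigma-p_{10}-p_{01}-q_{00}\le q_{11}.$$
So (3.7) holds in this case too. □

**Theorem 3.4.** *Let $G$ be series–parallel. Given $S$, $c$ and $k$, one can decide whether $\nu(c)\ge k$ with $O(|E|)$ arithmetic operations. An optimal packing, given as $O(|E|)$ trees with integer multiplicities, can be found in time polynomial in the binary size of the input.*

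**Proof.** Treat each block separately, and process its loaded pieces from the single edges upwards. Lemmas 2.2 and 3.1–3.3, with the poles exchanged where necessary, give a matrix $r$ for each piece in constant time. If $r$ has a negative entry, the piece has no packing of $k$ covers, and so $\nu(c)<k$. Otherwise its profile is $\bar r$.

Let $p$ be the last profile obtained. As the first pole is a terminal, $k$ trees can be packed exactly when $(0,k,0)$ is feasible, that is, when
$$p_{10}=k. \tag{3.8}$$
Binary search over $k\le\sum_e c(e)$ determines $\nu(c)$.

To construct the packing, index its members by $1,\dots,k$ and process the pieces downwards. Each piece receives three disjoint sets of indices for its designated members. The proofs of Lemmas 3.1–3.3 produce the index sets of its two parts by choosing a bounded number of subsets of prescribed sizes. Always choose the smallest available indices. Each choice then creates at most one new breakpoint in $1,\dots,k$.

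At the end, give each edge to the indices that need it. Over all blocks, the indices fall into $O(|E|)$ intervals on which the edge set is constant. Prune each of these edge sets to a Steiner tree. □

## 4. Integer and fractional packings in series–parallel graphs

We now bound the total effect of the roundings in (3.6). When $k$ is lowered by one, each entry $q_{00}$ either gains a unit or is stopped by a neighbouring entry. The gain pays for the rounding. When the entry is stopped, the rounded term is controlled by the other terms.

**Theorem 4.1.** *If $G$ is series–parallel, then $\nu(c)\ge\lfloor\nu^*(c)\rfloor-1$ for every terminal set and every $c\in\mathbb Z_+^E$.*

**Proof.** We may assume that $G$ has a rooted decomposition and that $k=\lfloor\nu^*(c)\rfloor\ge2$. Put $\ell=k-1$. By (1.2), choose $N$ with $\nu(Nc)\ge Nk$.

Every loaded piece has a profile with respect to $(Nc,Nk)$. Divide it by $N$ and call the result its *scaled profile*. Scaled profiles are $k$-reduced. They satisfy the formulas of Lemmas 2.2 and 3.1–3.3 for $(c,k)$, with the floors removed and with $\le$ in place of equality.

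For a scaled profile $p$, define
$$\hat p_{ij}=\min\{\ell,p_{ij}\}\quad\text{for }(i,j)\ne(0,0),\qquad \hat p_{00}=\min\{p_{00}+1,\ \hat p_{10},\ \hat p_{01}\}.$$
The matrix $\hat p$ is $\ell$-reduced, and for all $i,j$,
$$\min\{\ell,p_{ij}\}\le\hat p_{ij}\le p_{ij}+1. \tag{4.1}$$

**Claim.** *A loaded piece with scaled profile $p$ has a profile $p'$ with respect to $(c,\ell)$, and $p'\ge\hat p$.*

The claim implies the theorem. Indeed, for the piece $G$ we have $p_{10}=k$, so $p'_{10}=\ell$, and criterion (3.8) applies.

We prove the claim by induction. Let $r$ be the scaled profile of $H$. Let $p,q$ be those of its loaded parts, and let $p',q'$ be their profiles for $(c,\ell)$. By (4.1), each $p'_{ij}$ either equals $\ell$ or is at least $p_{ij}$. The same holds for $q'$.

Evaluate the formula for $H$ at $p',q',\ell$. It suffices to show that each term in position $(i,j)$ is at least $\hat r_{ij}$. The resulting matrix is then nonnegative, and by Lemma 2.1(a) its reduction is at least $\hat r$.

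*Case 1: $H$ is an edge.* Three entries equal $\ell$. The fourth equals $\lambda$ and is in a position $(i,j)\ne(0,0)$, where $\hat r_{ij}\le r_{ij}\le\lambda$.

*Case 2: formula (3.1).* Here $r\le p$, so $\hat r\le\hat p\le p'$. It remains to consider $p'_{1j}+\lambda-\ell$. If $p'_{1j}\ge p_{1j}$, this is at least $r_{0j}+1\ge\hat r_{0j}$. Otherwise it equals $\lambda$, and
$$\lambda\ge p_{11}+\lambda-k\ge r_{01}\ge\hat r_{01}\ge\hat r_{0j}.$$

*Case 3: formula (3.2).* A term has the form $p'_{sj}+q'_{it}-\ell$ with $s+t=1$. If $p'_{sj}\ge p_{sj}$ and $q'_{it}\ge q_{it}$, it is at least $r_{ij}+1\ge\hat r_{ij}$.

If $p'_{sj}=\ell$, the term equals $q'_{it}$. Since $r_{i1}\le p_{s1}+q_{it}-k\le q_{it}$, we get
$$q'_{it}\ge\min\{\ell,q_{it}\}\ge\hat r_{i1}\ge\hat r_{ij}.$$
If $q'_{it}=\ell$, use $r_{1j}\le p_{sj}$ in the same way.

*Case 4: formula (3.5).* The inequalities $r_{ij}\le p_{ij}+\lambda$ give $\hat r_{ij}\le\hat p_{ij}+\lambda\le p'_{ij}+\lambda$ for all $i,j$.

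*Case 5: formula (3.6).* By (4.1), any two entries satisfy
$$p'_{ij}+q'_{st}\ge\min\{\ell,\ p_{ij}+q_{st}\}.$$
This settles the unrounded terms outside position $(0,0)$. In that position,
$$p'_{00}+q'_{00}\ge\min\{\ell,p_{00}+1,p_{10},p_{01}\}+\min\{\ell,q_{00}\}\ge\min\{\ell,r_{00}+1,r_{10},r_{01}\}=\hat r_{00}.$$

For the rounded terms, put $M=\lceil\hat r_{11}\rceil\le\ell$ and
$$\Sigma=p'_{10}+p'_{01}+q'_{00}+q'_{11}.$$
By symmetry it is enough to prove $\lfloor\Sigma/2\rfloor\ge\hat r_{11}$. The unrounded terms are integers, so we already know that
$$p'_{11}+q'_{00}\ge M,\qquad p'_{10}+q'_{01}\ge M,\qquad p'_{01}+q'_{10}\ge M.$$

*Case 5.1: one of $p'_{10},p'_{01},q'_{11}$ equals $\ell$.* If $p'_{10}=\ell$, then $\Sigma\ge\ell+p'_{01}+q'_{10}\ge2M$. The case $p'_{01}=\ell$ is symmetric. If $q'_{11}=\ell$, then $\Sigma\ge p'_{11}+q'_{00}+\ell\ge2M$.

*Case 5.2: $q'_{00}\ge\hat q_{10}$ or $q'_{00}\ge\hat q_{01}$.* By symmetry assume the former. Then $p'_{01}+q'_{00}\ge\min\{\ell,p_{01}+q_{10}\}\ge\hat r_{11}$, so this integer is at least $M$. Also $p'_{10}+q'_{11}\ge p'_{10}+q'_{01}\ge M$. Hence $\Sigma\ge2M$.

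*Case 5.3: neither of these cases applies.* Then $p'_{10}\ge p_{10}$, $p'_{01}\ge p_{01}$, $q'_{11}\ge q_{11}$ and $q'_{00}\ge q_{00}+1$. Therefore
$$\Big\lfloor\frac\Sigma2\Big\rfloor\ge\frac{\Sigma-1}2\ge\frac{p_{10}+p_{01}+q_{00}+q_{11}}2\ge r_{11}\ge\hat r_{11}.$$
This completes the induction. □

To show that the loss of one tree can occur, we use the odd holes of Chopra and Rao [4]. For odd $m\ge3$, the graph $G_m$ consists of a cycle $v_1\dots v_m$ of Steiner nodes and terminals $u_1,\dots,u_m$, where $u_i$ is adjacent to $v_{i-1}$ and $v_i$ (indices modulo $m$). Their *odd hole inequality* says that every Steiner tree of $G_m$ has at least $2(m-1)$ edges.

Let $U$ be obtained from $G_5$ by adding two terminals $a,b$ and the three *outer edges* $(a,v_1)$, $(a,v_3)$, $(b,v_1)$. The graph $G_5$ has a decomposition with poles $(v_3,v_1)$. Compose it with $(a,v_3)$ in series, then with $(a,v_1)$ in parallel, then with $(v_1,b)$ in series. This gives a decomposition of $U$ with poles $(a,b)$.

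Let $\Gamma$ be the parallel composition of two copies of $U$ and an edge $(a,b)$. It is a simple series–parallel graph with 22 nodes, 37 edges and 12 terminals.

**Theorem 4.2.** *For every $k\ge2$ there is an integer capacity vector $c$ on $\Gamma$ with $\lfloor\nu^*(c)\rfloor=k$ and $\nu(c)=k-1$. For $k=2$, all capacities can be taken equal to 1.*

**Proof.** In $U$, give weight 2 to the outer edges and weight 1 to the others. The total weight is 21.

We first show that every cover of $U$ has weight at least 10. It must contain an outer edge. If it contains exactly one, it connects $u_1,\dots,u_5$ inside $G_5$, and so has at least 8 edges there. Suppose it contains two or more. Inside $G_5$, it joins all five $u_i$ and at least one neighbour of $u_5$ to $\{v_1,v_3\}$. These are six nodes outside $\{v_1,v_3\}$, so it has at least 6 edges in $G_5$. The bound holds in both cases.

Every link contains $(b,v_1)$ and remains a cover when this edge is removed. So links have weight at least 12.

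Next consider the following four subgraphs of $U$.

| | Cycle nodes omitted | Path on the cycle | Outer edges |
|---|---|---|---|
| $C_1$ | $v_5$ | $v_1v_2v_3v_4$ | $(a,v_1),(b,v_1)$ |
| $C_2$ | $v_1$ | $v_2v_3v_4v_5$ | $(a,v_3)$ |
| $C_3$ | $v_3$ | $v_4v_5v_1v_2$ | $(a,v_1)$ |
| $C_4$ | $v_2,v_4$ | $v_5v_1$ | $(b,v_1),(a,v_3)$ |

Attach each $u_i$ as a leaf to each of them. One subgraph omits $v_{i-1}$ and uses $(u_i,v_i)$. A different one omits $v_i$ and uses $(u_i,v_{i-1})$. Give one of these two edges to each of the remaining two subgraphs. We obtain four covers that together use each edge exactly twice. The cover $C_1$ is a link, and $C_2$ has weight 10.

Pair the four covers of the first copy of $U$ with those of the second so that the two links lie in different pairs. Add $(a,b)$ to the other two pairs. This gives four sets that connect the terminals of $\Gamma$ and use each edge twice. Hence $\nu^*(\mathbf 1)\ge2$.

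Let $T$ be the Steiner tree formed by $(a,b)$ and the two copies of $C_2$, and put $c=\mathbf 1+(k-2)x^T$. Then $\nu^*(c)\ge k$.

Suppose that $k$ Steiner trees can be packed. In each copy of $U$, their restrictions are covers of total weight at most $21+10(k-2)=10k+1$. None of them can therefore be a link. So all $k$ trees use $(a,b)$, whose capacity is $k-1$, a contradiction. Thus $\nu(c)\le k-1$, and Theorem 4.1 gives both stated equalities. □

In particular, $\mathrm{DSTP}(\Gamma,S)$ does not have the integer decomposition property. The point $c/k$ satisfies every valid inequality, including all the generalized Steiner partition inequalities of [6], although $k$ trees cannot be packed.

## 5. The integer decomposition property of DSTP(G, S)

We now identify cases in which no tree is lost.

**Lemma 5.1.** *Suppose $G$ has a rooted decomposition in which every parallel composition of two loaded pieces has a terminal as a pole. Then $\nu(c)=\lfloor\nu^*(c)\rfloor$ for all $c\in\mathbb Z_+^E$.*

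**Proof.** Let $p$ be the profile of a piece whose pole $b$ is a terminal. Every $a$-cover is then a link. So if $(z,\alpha,\beta)$ is feasible, so is $(z+\alpha,0,\beta)$, and Lemma 2.1(b) gives $p_{1j}=p_{0j}$. Likewise, $p_{i1}=p_{i0}$ if $a$ is a terminal. In either case,
$$p_{10}+p_{01}=p_{00}+p_{11}.$$

Consequently, whenever (3.6) is used, both fractions in it equal the average of the integers $p_{11}+q_{00}$ and $p_{00}+q_{11}$. The rounded terms can therefore be omitted. All remaining formulas, including (2.2), are positively homogeneous in $(c,k)$. So the test (3.8) succeeds for $(Nc,Nk)$ if and only if it succeeds for $(c,k)$. Now apply (1.2). □

Call two Steiner nodes $a,b$ a *branching pair* if $G-\{a,b\}$ has three components each of which contains a terminal, a neighbour of $a$ and a neighbour of $b$. In $\Gamma$, the nodes $v_1,v_3$ of either copy of $U$ form such a pair.

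**Theorem 5.2.** *If $G$ is series–parallel and has no branching pair, then $\mathrm{DSTP}(G,S)$ has the integer decomposition property. In particular, this holds for every outerplanar graph and every terminal set.*

**Proof.** Take a block $K$ with $|S_K|\ge2$ and a decomposition of it with first pole $t_0\in S_K$. By Remark 1.1 it suffices to check the hypothesis of Lemma 5.1 for $(K,S_K)$.

Suppose two loaded pieces with poles $a,b\notin S_K$ are composed in parallel. They contain nodes $t_1$ and $t_2$ of $S_K$, respectively, and $t_0$ lies in neither piece. So $t_0,t_1,t_2$ belong to different components of $K-\{a,b\}$. As $K$ is 2-connected, each of these components contains neighbours of both $a$ and $b$.

Since $K$ is a block, the three nodes also lie in different components of $G-\{a,b\}$. Each of these components meets $S$, by the definition of $S_K$. Hence $a,b$ is a branching pair, a contradiction.

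Finally, a branching pair gives a $K_{2,3}$ minor, and an outerplanar graph has neither a $K_{2,3}$ nor a $K_4$ minor. □

The odd holes $G_m$ are outerplanar, so Theorem 5.2 applies to each of them.

We return to the setting of [6]. There $G$ is built from a single edge by duplicating and subdividing edges. The set $S$ has *property P* if this can be done so that, whenever a subdivision creates a terminal, the subdivided edge has a terminal end. A *Steiner partition* is a partition $(V_1,\dots,V_n)$ of $V$, with $n\ge2$, whose classes all meet $S$. We write $\delta(V_1,\dots,V_n)$ for the set of edges between different classes.

If $G$ is 2-edge connected and $S$ has property P, then by [6, Theorem 5.2 and Remark 1.1] the polyhedron $\mathrm{DSTP}(G,S)$ is defined by $x\ge0$ and
$$x(\delta(V_1,\dots,V_n))\ge n-1\qquad\text{for all Steiner partitions}. \tag{5.1}$$

**Theorem 5.3.** *Let $G$ be a 2-edge connected series–parallel graph and let $S$ have property P. Then, for all $c\in\mathbb Z_+^E$,*
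$$\nu(c)=\min\left\lfloor\frac{c(\delta(V_1,\dots,V_n))}{n-1}\right\rfloor,$$
*where the minimum is over all Steiner partitions.*

**Proof.** The construction of $G$ gives a decomposition whose pieces are the subgraphs generated from the edges present at some stage. A piece with two Steiner poles is plain, since the first terminal created in it would violate property P.

Thus every loaded piece has a terminal pole. This includes $G$ itself, so the decomposition is rooted after possibly exchanging its poles. Lemma 5.1 gives $\nu(c)=\lfloor\nu^*(c)\rfloor$. By (5.1), $\nu^*(c)$ is the minimum of $c(\delta(V_1,\dots,V_n))/(n-1)$. □

## 6. Concluding remarks

Series–parallel graphs are the graphs of treewidth at most two. No additive bound like (1.1) holds for treewidth three.

**Theorem 6.1.** *For every integer $h\ge1$ there is a graph of treewidth at most three, with three terminals and integer capacities, for which $\nu^*\ge6h$ and $\nu\le11h/2$.*

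**Proof.** Take a hexagon $u_1v_1u_2v_2u_3v_3$ with terminals $u_1,u_2,u_3$ and capacity $3h$ on each edge. Add $4h$ Steiner nodes, each joined to $v_1,v_2,v_3$ by edges of capacity 1. Deleting $v_1,v_2,v_3$ leaves no edge, so the treewidth is at most three.

For each added node there are six Steiner trees consisting of two edges at that node and three hexagon edges, with all terminals as leaves. Give each of these trees weight $1/4$. Every unit edge then has load 1, and by symmetry every hexagon edge has load $3h$. So $\nu^*\ge6h$.

Now consider an optimal packing of inclusionwise minimal Steiner trees. A tree through an added node uses at least two of its three edges. Hence at most $4h$ trees contain an added node. These use at least three hexagon edges each, and the other trees use four. Thus $4\nu-4h\le18h$. □

Theorem 3.4 also has a consequence for orientations. Replace each edge $e$ of a series–parallel graph by $c(e)$ parallel copies. By the theorem of Yin et al. [19] recalled in Section 1, $\nu(c)$ is the largest $k$ for which some orientation has $k$ arc-disjoint paths from a fixed terminal to each other terminal. So our algorithm solves the Steiner rooted-orientation problem of Király and Lau [11] exactly on these graphs.

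Theorem 5.2 gives only a sufficient condition. We leave open the characterization of the pairs $(G,S)$, with $G$ series–parallel, for which $\mathrm{DSTP}(G,S)$ has the integer decomposition property.
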